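\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\ON}{\operatorname}
\newcommand{\FRAC}{\ON{FRAC}}
\newcommand{\STAB}{\ON{STAB}}
\newcommand{\QSTAB}{\ON{QSTAB}}
\newcommand{\THB}{\ON{TH}}
\newcommand{\LAS}{\ON{LAS}}
\newcommand{\LOC}{\ON{LOC}}
\newcommand{\opt}{\ON{opt}}
\newcommand{\cost}{\ON{cost}}
\newcommand{\dist}{\ON{dist}}
\newcommand{\Ns}{N_{*}}
\newcommand{\Np}{N_{+*}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}

\title{Limits of the Lov\'asz--Schrijver $N(K,K)$ Operators\\ on Stable Set Integer Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The strongest lifting operators of Lov\'asz and Schrijver, $N(K,K)$ and its semidefinite version $N_+(K,K)$, multiply any two inequalities that are valid for the current relaxation. Each round may double the degree of a certificate, so the integrality gaps inherited from other hierarchies last only logarithmically many rounds. We remove this exponential loss for the stable set problem. First, on every graph, $t$ rounds of $N_+(K,K)$ are dominated, up to a factor $1+\varepsilon$, by level $O_\varepsilon(t^{3/2}\log t)$ of the Lasserre hierarchy, in place of level $2^t$. Second, we determine the asymptotic value of $N_+(K,K)$ on random $d$-regular graphs, for every fixed $d\ge3$ and up to a linear number of rounds. For $d\ge 5$ it equals that of the Lov\'asz theta function, and the threshold $5$ is sharp. Without semidefiniteness, the bound stays near $n/2$ for linearly many rounds. In contrast, $n$ products of nodal inequalities improve theta by a constant factor whenever $d-1$ is not a square.
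\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a simple graph on $n$ vertices. A set of vertices is \emph{stable} if it contains no edge, and the \emph{Stable Set Problem} (SSP) asks for the largest size $\alpha(G)$ of such a set. Its basic relaxation and its integer hull are
\[
\FRAC(G)=\{x\in[0,1]^V: x_i+x_j\le1,\ \{i,j\}\in E\},\qquad
\STAB(G)=\ON{conv}\big(\FRAC(G)\cap\{0,1\}^V\big).
\]
The theta function $\theta(G)$ of Lov\'asz~\cite{Lo} is the standard semidefinite programming (SDP) bound on $\alpha(G)$.

Lov\'asz and Schrijver~\cite{LS} introduced operators that strengthen a relaxation $K$ by multiplying valid inequalities, linearizing and projecting. The operators $N$ and $N_+$ multiply only by $x_i\ge0$ and $1-x_i\ge0$. The operators $N(K,K)$ and $N_+(K,K)$, which we write as $\Ns(K)$ and $\Np(K)$, use all products. The subscript $+$ indicates a semidefiniteness constraint.

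Much is known about the limits of $N$ and $N_+$. Linearly many rounds of $N$ can leave the bound near $n/2$ although $\alpha(G)/n$ is arbitrarily small~\cite{ABLT,STT}. Linearly many rounds of $N_+$ are needed on certain structured graphs~\cite{STT2,AT}, and logarithmically many on dense random graphs~\cite{FK}. For random graphs of constant average degree $d$, Kothari, Potechin and Xu~\cite{KPX} proved that a fixed level $k$ of the Lasserre hierarchy has value $\Omega(n/(k^4\sqrt d))$ when $d$ is large. Kunisky and Yu~\cite{KY} gave conditional evidence that, on random regular graphs, $2n/\sqrt d$ is the best efficient bound as $d\to\infty$.

Far less is known about $\Ns$ and $\Np$. The degree of a certificate can double in each round, and the rank bounds of Grigoriev, Hirsch and Pasechnik~\cite{GHP} and of Worah~\cite{Wo} are logarithmic. Fast convergence does occur: $\Ns$ refutes the pigeonhole principle in logarithmically many rounds, and its rank is incomparable with that of $N_+$~\cite{Wo}. Communication complexity gives polynomial, but sublinear, rank bounds for specially built formulas~\cite{BHP,GP}.

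On the computational side, Giandomenico et al.~\cite{GLRS} applied $\Ns$ to the clique formulation of the SSP. Battista, Rossi and Smriglio~\cite{BRS} applied $N_+$ to compact clique and nodal formulations, in search of bounds below $\theta(G)$. They recall that the comparison between $\Ns$ and $N_+$ was raised in~\cite{LS}. These studies lead one to ask how far below $\theta(G)$ one can get by combining the best local formulation, the strongest operator and many rounds.

We give two answers. The first holds for all graphs (Theorem~\ref{th:sim}): level $O(t^{3/2}\varepsilon^{-1/2}\log(2t/\varepsilon))$ of the Lasserre hierarchy is, up to a factor $1+\varepsilon$, at least as strong as $t$ rounds of $\Np$ on the clique formulation. Hence every Lasserre integrality gap for the SSP passes to $\Np$ with only a polynomial loss in the number of rounds.

The second answer is exact (Theorems~\ref{th:random} and~\ref{th:five}). Let $G$ be a random $d$-regular graph with $d\ge5$, and let $K$ be its edge, clique or nodal formulation. Then, with high probability,
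\[
\max\Big\{\sum_{i\in V}x_i: x\in \Np^t(K)\Big\}
=\Big(\frac{2\sqrt{d-1}}{d+2\sqrt{d-1}}+o(1)\Big)n=\theta(G)+o(n)
\qquad\text{for } 1\le t=o(n).
\]
This remains true if $K$ includes all valid inequalities with support $o(n)$. For $d=3,4$ we identify the limit as well, and it is strictly below theta. To our knowledge, these are the first linear round lower bounds for $\Ns$ and $\Np$, and the exact value is new even for $N_+$. We also show that one round of $N_+$ can beat linearly many rounds of $\Ns$ by an arbitrarily large factor (Theorem~\ref{th:lp}). Finally, an SDP with only $n$ more constraints than theta can beat linearly many rounds of $\Np$ (Theorem~\ref{th:nodal}).

\section{Preliminaries}

We write $\Gamma(i)$ for the set of neighbors of $i$, and $G[U]=(U,E(U))$ for an induced subgraph. For a stable set $I$, the graph $G\ominus I$ is obtained by deleting $I$ and its neighbors. The all-ones vector is $e$, the incidence vector of $I$ is $e_I$, and $\|\cdot\|$ is the Euclidean norm. Vectors indexed by a subset of $V$ are extended by zeros. We put $\opt(K)=\max\{e^\top x:x\in K\}$ and $z_+=\max\{z,0\}$. An affine function $\ell(y)$ is \emph{valid} for $K$ if it is nonnegative on $K$.

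\subsection{The operators of Lov\'asz and Schrijver}

A \emph{pair} $(x,C)$ consists of $x\in\mathbb R^V$ and a symmetric matrix $C$ with $C_{ii}=x_i(1-x_i)$. The usual lifted matrix is $X=C+xx^\top$. The linearized product of two affine functions is
\[
[\ell,\ell']=\ell(x)\ell'(x)+\nabla\ell^\top C\,\nabla\ell'.
\]
For a compact convex set $K\subseteq[0,1]^V$, let $M_*(K)$ be the set of pairs with $[\ell,\ell']\ge0$ for all $\ell,\ell'$ valid for $K$. Then
\[
\Ns(K)=\{x:(x,C)\in M_*(K)\text{ for some }C\},\quad
\Np(K)=\{x:(x,C)\in M_*(K)\text{ for some }C\succeq0\}.
\]
Restricting $\ell'$ to the functions $y_i$ and $1-y_i$ gives the larger sets $N(K)$ and $N_+(K)$. All four sets are compact, lie in $K$ and contain its integer points. Superscripts denote iteration.

\begin{property}\label{pr:basic}
Let $\cN\in\{\Ns,\Np\}$.
\begin{enumerate}
\item[(a)] $\cN$ is monotone, and commutes with appending coordinates fixed to $0$ or $1$.
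\item[(b)] If $(x,C)$ is a random pair in $M_*(K)$, then its \emph{mixture} $(\mathbb Ex,\ \mathbb EC+\ON{Cov}(x))$ is in $M_*(K)$. In particular, $\cN(K)$ is convex.
\item[(c)] Suppose that $K$ is defined by a possibly infinite family of affine inequalities and $x\in K$. Then $(x,C)\in M_*(K)$ as soon as $[\ell,\ell']\ge0$ for all $\ell,\ell'$ in the family.
\item[(d)] If $(x,C)\in M_*(K)$ and $\ell$ is valid, then $\|C\nabla\ell\|_\infty\le\ell(x)$. In particular, $|C_{ij}|\le\min\{x_i,1-x_i\}$.
\end{enumerate}
\end{property}

Parts (a) and (b) follow from the definitions. Part (c) holds because every valid function is a limit of nonnegative combinations of $1$ and members of the family. Part (d) follows from $0\le[\ell,y_j]\le\ell(x)$.

\section{Known relaxations of the SSP}

\subsection{Linear relaxations}

The polytope $\QSTAB(G)$ is defined by nonnegativity and all clique inequalities. The compact formulations in~\cite{BRS} use either the cliques of an edge clique cover, or the \emph{nodal inequalities}
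\[
\sum_{j\in\Gamma(i)}x_j+r_ix_i\le r_i,\qquad i\in V,
\]
where $r_i\ge\alpha(G[\Gamma(i)])$. On graphs of maximum degree $d$, all these inequalities have support at most $d+1$. So, for $n_0\ge d+1$, all these polytopes contain
\[
\LOC_{n_0}(G)=\{x\in[0,1]^V: x|_U\in\STAB(G[U])\text{ whenever }|U|\le n_0\}.
\]

\subsection{SDP relaxations}

We take polynomials in $y$ modulo the relations $y_i^2=y_i$ for $i\in V$ and $y_iy_j=0$ for $\{i,j\}\in E$. Let $\Sigma_k$ be the cone of sums of squares of polynomials of degree at most $k$. Level $k$ of the Lasserre hierarchy~\cite{Las,Lau} is
\[
\LAS_k(G)=\{(\cL(y_i))_{i\in V}:\ \cL\text{ linear},\ \cL(1)=1,\ \cL\ge0\text{ on }\Sigma_k\}.
\]
Membership is preserved by restriction to an induced subgraph and by extension with zeros. The first level is the theta body $\THB(G)\subseteq\QSTAB(G)$, and $\theta(G)=\opt(\THB(G))$.

We call a compact convex set $K\subseteq[0,1]^V$ an \emph{$n_0$-local formulation} if $\LOC_{n_0}(G)\subseteq K$ and $N_+(K)\subseteq\THB(G)$. The second condition holds for every $K\subseteq\FRAC(G)$~\cite{LS} and for the nodal formulations~\cite{BRS}.

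If $G$ is $d$-regular and its adjacency matrix has least eigenvalue $-\lambda'$, then $\theta(G)\le n\lambda'/(d+\lambda')$~\cite{Lo}. For fixed $d\ge3$, put
\[
q=\sqrt{d-1},\qquad \lambda=2q,\qquad h_d=\frac{\lambda}{d+\lambda}=\frac{2q}{(q+1)^2}.
\]
A uniformly random $d$-regular graph has the following properties with probability tending to one (w.h.p.).
\begin{enumerate}
\item[(R1)] All eigenvalues but the largest have absolute value at most $\lambda+o(1)$~\cite{Fr}. Hence $\theta(G)\le(h_d+o(1))n$.
\item[(R2)] For fixed $g$, only $o(n)$ vertices lie on cycles of length less than $g$~\cite{Bo}.
\item[(R3)] For each $\gamma>0$ there is a constant $\beta>0$ such that $G$ is $(\beta n,\gamma)$-sparse~\cite[Section 4.6]{HLW}. Here \emph{$(n_0,\gamma)$-sparse} means that $|E(U)|\le(1+\gamma)|U|$ whenever $|U|\le n_0$.
\end{enumerate}
For comparison, $\alpha(G)\le 2n(\ln d)/d$ w.h.p.~\cite{Bo}.

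\section{Simulation by the Lasserre hierarchy}

Multiplying two certificates in $\Sigma_k$ gives one in $\Sigma_{2k}$. To avoid this doubling, we relax two inequalities slightly and write their product so that each is multiplied only by a short sum of squares. Representations of this kind on the cube are studied in~\cite{dKL,BS}. We use the additional fact that a linear form with nonnegative coefficients belongs to $\Sigma_1$.

Throughout this section, $0<\eta\le1$ and $m=\lceil\eta^{-1/2}\log_2(2/\eta)\rceil$.

\begin{lemma}\label{le:product}
If $u,v$ are linear forms in $y$ with nonnegative coefficients, then
\[
(1+2\eta-u)(1+2\eta-v)=f_0+f_1(1-u)+f_2(1-v)\quad\text{with } f_0,f_1,f_2\in\Sigma_{m+1}.
\]
\end{lemma}

\begin{proof}
The Chebyshev polynomial $T_m$ satisfies $T_m(\sqrt{1+\eta})\ge\frac12(1+\sqrt\eta)^m\ge1/\eta$. Consider the univariate polynomials
\[
r(z)=\frac{T_m(\sqrt z)^2}{T_m(\sqrt{1+\eta})^2},\qquad
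g(z)=\frac{1-r(z)}{2(1+\eta-z)},\qquad h(z)=\eta^2-(1-z)r(z).
\]
We have $0\le r\le\eta^2$ on $[0,1]$, and $r$ increases on $[1,\infty)$ with $r(1+\eta)=1$. So all three are nonnegative on $[0,\infty)$. Each therefore has the form $s_0(z)+zs_1(z)$, where $s_0,s_1$ are sums of squares and both terms have degree at most $m+1$. Substituting $z=(u+v)/2\in\Sigma_1$ gives $r,g,h\in\Sigma_m$.

Put $\bar u=1-u$, $\bar v=1-v$, $w=\bar u+\bar v$, $P=\bar u+\eta$ and $Q=\bar v+\eta$. Then
\[
1=(P+Q)g+r,\qquad \bar u\bar v=\tfrac12(w^2+u\bar u+v\bar v)-(1-z).
\]
The product in the statement is $PQ+\eta w+3\eta^2$. By these identities it equals
\[
(P^2Q+Q^2P)\,g+\Big(\tfrac12(w^2+u\bar u+v\bar v)+\eta w+\eta^2\Big)r+h+\eta w+2\eta^2 .
\]
Every term has the required form, since $P^2,Q^2,w^2,u,v\in\Sigma_1$.
\end{proof}

Lemma~\ref{le:product} requires us to shrink the relaxation in each round. Plain scaling does not work, because the operator deduces $y_i=0$ from $y_i\le s<1$. We therefore exempt the coordinates fixed to one. For $0<s\le1$ and $k\ge1$, let
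\[
K(s,k)=\ON{conv}\{e_I+s\xi:\ I\text{ stable},\ \xi\in\LAS_k(G\ominus I)\}.
\]
Setting a coordinate of a generator to zero gives a generator, and all unit vectors are generators. Hence $K(s,k)$ is defined by $y\ge0$ and inequalities $1-a^\top y\ge0$ with $a\ge0$.

\begin{lemma}\label{le:oneround}
If $s'=s/(1+2\eta)$, then $K(s',k+m+1)\subseteq\Np(K(s,k))$.
\end{lemma}

\begin{proof}
By convexity it suffices to treat a generator $e_I+s'\xi$. Passing to $G\ominus I$ and using Property~\ref{pr:basic}(a), we may assume $I=\emptyset$. Let $\cL$ be a functional of level $k+m+1$ for $\xi$, and put
\[
x=s'\xi,\qquad C=s'^2\big(\cL(y_iy_j)-\xi_i\xi_j\big)_{ij}+s'(1-s')\ON{Diag}(\xi).
\]
This is a pair with $C\succeq0$. We check the three kinds of products.

First, $[y_i,y_j]\ge s'^2\cL(y_iy_j)\ge0$, as $y_iy_j\in\Sigma_2$.

Next, consider $[y_i,1-a^\top y]$. It vanishes if $\xi_i=0$. Otherwise, the functional $\cL(y_i\,\cdot)/\xi_i$ defines a point $\xi'\in\LAS_k(G\ominus\{i\})$, and the product equals $x_i(1-a^\top(e_{\{i\}}+s'\xi'))$. This is nonnegative because $e_{\{i\}}+s\xi'\in K(s,k)$.

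Finally, let $1-a^\top y$ and $1-b^\top y$ be valid for $K(s,k)$, with $a,b\ge0$. Put $u=sa^\top y$ and $v=sb^\top y$. Dropping the term $s'(1-s')\sum_ia_ib_i\xi_i\ge0$ gives
\[
[1-a^\top y,\,1-b^\top y]\ge(1+2\eta)^{-2}\,\cL\big((1+2\eta-u)(1+2\eta-v)\big).
\]
Both $1-u$ and $1-v$ are valid for $\LAS_k(G)$. For $f\in\Sigma_{m+1}$ and $\epsilon>0$, the functional $\cL((f+\epsilon)\,\cdot)$, once normalized, defines a point of $\LAS_k(G)$. Letting $\epsilon\to0$ gives $\cL(f(1-u))\ge0$ and $\cL(f(1-v))\ge0$. Lemma~\ref{le:product} completes the proof.
\end{proof}

\begin{theorem}\label{th:sim}
For $t\ge1$ and $0<\varepsilon\le1$ there is $k=O(t^{3/2}\varepsilon^{-1/2}\log(2t/\varepsilon))$ such that every graph satisfies
\[
\LAS_k(G)\subseteq(1+\varepsilon)\,\Np^t(\THB(G))\subseteq(1+\varepsilon)\,\Np^t(\QSTAB(G)).
\]
\end{theorem}

\begin{proof}
Take $\eta=\varepsilon/(4t)$ and $k=1+t(m+1)$. We have $K(1,1)=\THB(G)$, so $t$ applications of Lemma~\ref{le:oneround} give $K((1+2\eta)^{-t},k)\subseteq\Np^t(\THB(G))$. It remains to note that $(1+2\eta)^t\le\exp(\varepsilon/2)\le1+\varepsilon$.
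\end{proof}

Tulsiani~\cite{Tu} proved that, for some $c_1,c_2>0$ and arbitrarily large $n$, there are graphs on which level $2^{c_1\sqrt{\log n\log\log n}}$ has value at least $\alpha(G)\,n/2^{c_2\sqrt{\log n\log\log n}}$. Theorem~\ref{th:sim} with $\varepsilon=1$ gives the following.

\begin{corollary}
There are arbitrarily large graphs with $\opt(\Np^t(\QSTAB(G)))\ge n^{1-o(1)}\alpha(G)$ for some $t=2^{\Omega(\sqrt{\log n\log\log n})}$.
\end{corollary}

\section{Linear lower bounds on sparse graphs}\label{sec:linear}

We now show that, on a sparse graph of large girth, a one-round solution of bounded range survives linearly many rounds after an arbitrarily small loss. The argument is independent of the previous section.

Closing a set under short paths is in the spirit of the expansion correction of~\cite{AAT}. The use of long paths of degree-two vertices comes from~\cite{ABLT}. The idea of absorbing a rounding within bounded distance comes from~\cite{STT}. The new ingredient is a quadratic potential, whose curvature controls the products of two global inequalities.

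\subsection{Profiles}

Let $0\le\rho<1/2$ and $\sigma=1-2\rho$. A \emph{profile} of density $\rho$ is a sequence $(c_r)_{r\ge0}$ with $c_0=\rho(1-\rho)$, $c_1=-\rho^2$ and, for all $r\ge0$,
\begin{subequations}\label{eq:profile}
\begin{align}
\rho^2+c_r&\ge0,\label{eq:p1}\\
\rho\sigma-c_r-c_{r+1}&\ge0,\label{eq:p2}\\
\sigma^2+c_r+2c_{r+1}+c_{r+2}&\ge0.\label{eq:p3}
\end{align}
\end{subequations}
It is \emph{finite} if, for some $D$, we have $c_r=0$ for all $r>D$. A finite profile defines a matrix $C^0=(c_{\dist(i,j)})_{ij}$ on every graph, with $c_\infty=0$. It is \emph{$d$-positive} if $C^0\succeq0$ on all graphs of maximum degree at most $d$ and sufficiently large girth.

\begin{property}\label{pr:base}
If $G$ has girth greater than $2D+4$, then $(\rho e,C^0)\in M_*(\FRAC(G))$.
\end{property}

\begin{proof}
We may attach a leaf to each isolated vertex and project it away afterwards. Then it suffices to multiply the functions $y_k$ and $1-y_i-y_j$. An edge inequality times itself gives $\sigma$. Otherwise, let $r$ be the distance between the two supports. If $r>D$, then $C^0$ contributes nothing. If $r\le D$, the supports lie at the ends of one shortest path, and the product is one of the expressions in~\eqref{eq:profile}.
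\end{proof}

\begin{theorem}\label{th:linear}
Fix $d\ge3$, a finite profile of density $\rho$, and $0<\rho_0<\rho$. There are $g,\gamma,\delta>0$ with the following property. If $G$ is $(n_0,\gamma)$-sparse, has maximum degree at most $d$ and has girth at least $g$, then
\[
\rho_0e\in\Ns^t(\LOC_{n_0}(G))\qquad\text{for all }t\le\delta n_0.
\]
If the profile is $d$-positive, the same holds for $\Np$.
\end{theorem}

The proof occupies the rest of the section. All constants depend only on $d$, the profile and $\rho_0$. The constants $g$ and $1/\gamma$ are chosen last, and are large in terms of the others.

\subsection{Positions}

Choose $\rho_0<\rho_1<\rho_2<\rho$ with $\rho_2\le2\rho_1$. Choose integers $R\ge1/(1-2\rho_1)$ and $m\ge2$ with $\rho_2\le(1-1/m)\rho$, and put
\[
H=2R+m+2,\qquad Z=2Hd^H,\qquad L=\frac{(Z+1)d^H}{(\rho_1-\rho_0)^2}.
\]

Given $S\subseteq V$, the \emph{level} of a vertex is its distance from $S$, possibly infinite. Vertices of level greater than $R$ are \emph{far}, and they form the set $F(S)$. A \emph{handle} of $S$ is a path with between $2$ and $2H+1$ edges that meets $S$ exactly in its two ends. We call $S$ \emph{closed} if it has no handle.

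If $S$ is closed, the components of the subgraph induced by levels $1,\dots,H$ are its \emph{branches}. No vertex of a branch has a neighbor on its own level, or two neighbors on the previous level. Indeed, either case would give a handle or a cycle of length at most $2H+1$. So each branch is a tree with at most $d^H$ vertices. It is rooted at its unique vertex of level $1$, and is attached to $S$ by a single edge.

A \emph{position} $(S,x)$ consists of a closed set $S$ with $|S|\le n_0$ and a point $x\in\FRAC(G)$ that is integral on $S$ and at most $\rho_1$ on $F(S)$. Its \emph{potential} is $\Phi(S,x)=\cost(S)+L\Psi_S(x)$, where
\[
\cost(S)=|S|-Z\big(|E(S)|-|S|\big),\qquad \Psi_S(x)=\sum_{j\in F(S)}(x_j-\rho_0)_+^2 .
\]
Taking $\gamma\le1/(2Z)$, sparsity gives
\begin{equation}\label{eq:cost}
|U|\le2\cost(U)\qquad\text{whenever }|U|\le n_0.
\end{equation}

\subsection{The lifting step}

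\begin{lemma}\label{le:local}
Let $S$ be closed, and let $x\in\FRAC(G)$ be integral on $S$ and at most $\rho_2$ on $F(S)$. There is a pair $(x,C)\in M_*(\FRAC(G))$ with $C_{ij}=0$ whenever $\dist(i,j)>D+2H$. If the profile is $d$-positive, then $C\succeq0$.
\end{lemma}

\begin{proof}
Label the vertices by $0$, $1$ or $\star$, so that every neighbor of a $1$ is a $0$. Overwriting the coordinates labeled $0$ or $1$ by their labels maps $\FRAC(G)$ into itself. Apply this map to $\rho e$, and set the corresponding rows and columns of $C^0$ to zero. By Property~\ref{pr:base}, the result is a pair in $M_*(\FRAC(G))$.

We take the mixture of these pairs over a random labeling. A vertex $j\in S$ gets the label $x_j$. A vertex of level greater than $H$ gets $\star$ with probability $x_j/\rho$, and $0$ otherwise. These vertices and the branches are all labeled independently.

In a branch, let $\tilde x_j=x_j/(1-1/m)$ on levels $R+2,\dots,R+m+1$, and $\tilde x_j=x_j$ elsewhere. The modified vertices and their neighbors are far, so they have $\tilde x_j\le\rho<1/2$. Thus $\tilde x$ satisfies the edge inequalities of the branch. As the branch is a tree, it has a random stable set $J$ with marginals $\tilde x$. Independently, choose $h$ uniformly from $\{R+2,\dots,R+m+1\}$. Label the levels less than $h$ by $e_J$, and level $h$ by $0$. On the remaining levels, use $\star$ with probability $\tilde x_j/\rho$, and $0$ otherwise.

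This labeling is admissible, also on edges meeting $S$, because $x_i=1$ forces $x_j=0$ on $\Gamma(i)$. The mixture has mean $x$. Two vertices at distance greater than $D+2H$ have independent labels and a zero entry in $C^0$, so their entry in $C$ vanishes. Both operations preserve semidefiniteness.
\end{proof}

Without semidefiniteness, we need positive variance in one particular direction.

\begin{lemma}\label{le:variance}
There is a constant $\Delta\ge1$ with the following property. Let $(S,x)$ be a position, and let $u_j=(x_j-\rho_0)_+$ on $F(S)$ and $u_j=0$ elsewhere. Then there is a pair $(x,C)\in M_*(\FRAC(G))$ with at most $\Delta$ nonzero entries in each row of $C$, such that
\[
C\succeq0\ \text{ if the profile is $d$-positive},\qquad u^\top Cu\ge\|u\|^2-\Delta\ \text{ otherwise}.
\]
\end{lemma}

\begin{proof}
Let $\Delta_0$ bound the size of a ball of radius $D+2H$. It bounds both the row supports and the spectral norms of the matrices in Lemma~\ref{le:local}. This settles the first case.

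For the second, partition $V\setminus S$ into \emph{units}. Levels $1,\dots,R+1$ of a branch form one unit, and every other vertex is a unit by itself. Let $v_j=\pm\min\{x_j,1-x_j\}$, with sign $+$ on far vertices and $(-1)^{R+1-l}$ on level $l\le R$. On an edge inside a unit we have $|v_i+v_j|\le1-x_i-x_j$. An edge between two units has both ends far. Also, $v$ vanishes wherever $x$ is integral. Let $\eta=\rho_2/\rho_1-1\le1$. It follows that adding $\pm\eta v$ to $x$, with one sign for each unit, gives a point to which Lemma~\ref{le:local} applies.

For a unit $Q$ put $w_Q=\sum_{j\in Q}u_jv_j$, so that $\rho_0\|u|_Q\|\le w_Q\le d^{R+1}$. Sort the units by decreasing $w_Q$. Cut the list into consecutive groups of $k=\lceil(\Delta_0+1)/(\eta\rho_0)^2\rceil$ units, the last group possibly being smaller. Choose an independent uniform sign for each group, and let $(x,C)$ be the mixture of the resulting pairs from Lemma~\ref{le:local}. Each row of $C$ has at most $\Delta_0+kd^{R+1}$ nonzero entries.

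For each group but the last, the square of the sum of its $w_Q$ is at least $k$ times the sum of $w_Q^2$ over the next group. Hence
\[
u^\top Cu\ge-\Delta_0\|u\|^2+\eta^2k\big(\rho_0^2\|u\|^2-kd^{2R+2}\big)\ge\|u\|^2-k^2d^{2R+2}.\qedhere
\]
\end{proof}

The \emph{slack} of a path $\pi$ at $y$ is $\ON{sl}_\pi(y)=\sum_{\{i,j\}\in\pi}(1-y_i-y_j)$. Put $\Theta=12R^2\Delta$ and $\kappa=\Theta^2+2\Theta$, and let $\Lambda\ge12R^2\Theta$ be a multiple of $2R+1$. For a position $(S,x)$, let $B(S,x)$ be the set of $y\in\FRAC(G)$ such that
\[
y|_S=x|_S,\qquad \ON{sl}_\pi(y)\ge1\ \text{ for all paths $\pi$ in $G-S$ with $\Lambda$ edges},\qquad \Psi_S(y)\le\Psi_S(x)+\kappa .
\]

\begin{lemma}\label{le:ball}
The pair of Lemma~\ref{le:variance} belongs to $M_*(B(S,x))$.
\end{lemma}

\begin{proof}
Since $z_+^2=\max_{w\ge0}(2wz-w^2)$, the set $B(S,x)$ is defined by the nonnegativity of three types of affine functions:
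\begin{enumerate}
\item $y_j$, $1-y_j$, $1-y_i-y_j$ for $\{i,j\}\in E$, and $\pm(y_j-x_j)$ for $j\in S$;
\item $\ell_\pi(y)=\ON{sl}_\pi(y)-1$;
\item $\ell_w(y)=\|u\|^2+\kappa+\|w\|^2-2w^\top(y-\rho_0e)$, for $w\ge0$ supported on $F(S)$.
\end{enumerate}

A path in $G-S$ with no edge between two far vertices lies in the first $R+1$ levels of one branch, so it has at most $2R$ edges. An edge between far vertices has slack at least $1/R$ at $x$. Therefore
\begin{equation}\label{eq:slack}
\ell_\pi(x)\ge\frac{\Lambda}{R(2R+1)}-1\ge\frac{\Lambda}{6R^2}\ge2\Theta .
\end{equation}
Writing $p=w-u$, we also have $\ell_w(x)\ge\kappa+\|p\|^2$. In particular, $x\in B(S,x)$.

Products of two functions of type 1 are nonnegative, because $(x,C)\in M_*(\FRAC(G))$ and the rows of $C$ indexed by $S$ vanish.

If $\ell$ has type 1, Property~\ref{pr:basic}(d) gives $\|C\nabla\ell\|_1\le2\Delta\ell(x)$. If $\ell$ has type 2, then $\|C\nabla\ell\|_1\le2\Lambda\Delta\le\Theta\ell(x)$ by~\eqref{eq:slack}. In both cases,
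\[
[\ell,\ell']\ge\ell(x)\big(\ell'(x)-\Theta\|\nabla\ell'\|_\infty\big).
\]
This is nonnegative for $\ell'=\ell_\pi$, since $\|\nabla\ell_\pi\|_\infty\le2$. It is nonnegative for $\ell'=\ell_w$, since $\Theta\|\nabla\ell_w\|_\infty\le2\Theta(1+\|p\|)\le\kappa+\|p\|^2$.

It remains to multiply two functions of type 3. With $p'=w'-u$,
\[
[\ell_w,\ell_{w'}]\ge\kappa\big(1+\|p\|^2+\|p'\|^2\big)+4w^\top Cw'.
\]
The spectral norm of $C$ is at most $\Delta$. If $C\succeq0$, then
\[
4w^\top Cw'\ge-(p-p')^\top C(p-p')\ge-2\Delta(\|p\|^2+\|p'\|^2).
\]
In the other case of Lemma~\ref{le:variance},
\[
w^\top Cw'\ge\|u\|^2-\Delta-\Delta\|u\|(\|p\|+\|p'\|)-\Delta\|p\|\|p'\|\ge-\Delta^2\big(1+\|p\|^2+\|p'\|^2\big).
\]
As $\kappa\ge4\Delta^2$, the product is nonnegative in both cases.
\end{proof}

\subsection{The rounding step}

Let $y\in\FRAC(G)$. An \emph{arc system} for $y$ on $U\subseteq V$ assigns to each $j\in U$ a half-open arc of length $y_j$ in $\mathbb R/\mathbb Z$, so that adjacent vertices get disjoint arcs. The arcs containing a uniform random point then form a stable set, which shows that $y|_U\in\STAB(G[U])$.

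If the arc of $i$ is given, the arc of a neighbor $j$ may start at any \emph{offset} in $[0,1-y_i-y_j]$ after its end. Consequently, on a path of slack at least $1$, any placement of the two end arcs extends to the interior.

\begin{lemma}\label{le:arcs}
If $y\in B(S,x)$ and $|U|\le n_0$, then $y$ has an arc system on $U$. In particular, $B(S,x)\subseteq\LOC_{n_0}(G)$.
\end{lemma}

\begin{proof}
Vertices of $S$ get empty or full arcs, so assume $U\cap S=\emptyset$. We use induction on $|U|$. A vertex of degree at most one in $G[U]$ can be removed and put back. So can the interior of a path with $\Lambda$ edges whose interior vertices have degree two in $G[U]$.

Suppose that $G[U]$ has minimum degree at least two. If a component is a cycle, it contains such a path, as $g>\Lambda$. Otherwise the edges split into threads, whose ends have degree at least three and whose interior vertices have degree two. The number of threads is at most $\frac32\sum_{j\in U}(\deg_{G[U]}j-2)\le3\gamma|U|$. There are at least $|U|$ edges, so some thread has at least $1/(3\gamma)>\Lambda$ edges, and it contains the required path.
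\end{proof}

\begin{lemma}\label{le:round}
Let $(S,x)$ be a position and $\tau=\Phi(S,x)+L\kappa$. If $2\tau+Z\le n_0$, then every $y\in B(S,x)$ is a convex combination of points of positions with potential at most $\tau$.
\end{lemma}

\begin{proof}
We first enlarge $S$. Partition $V\setminus S$ into \emph{blocks}, namely the branches of $S$ and the single vertices of level greater than $H$. Let $W=\{j\in F(S):y_j>\rho_1\}$. Starting from $S$, add the blocks meeting $W$, one at a time. Then, as long as the current set has a handle, add all blocks meeting the interior of that handle.

A step of the first kind raises the cost by at most $(Z+1)d^H=L(\rho_1-\rho_0)^2$. A step of the second kind adds at most $Z$ vertices. Since blocks are connected, it adds more edges than vertices, so it does not raise the cost. Every set $U$ in the process thus satisfies
\begin{equation}\label{eq:pay}
\cost(U)\le\cost(S)+L\sum_{j\in W}(y_j-\rho_0)^2\le\tau .
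\end{equation}
By~\eqref{eq:cost}, $|S|\le2\tau$. If $|U|\le2\tau$, then the next set has at most $2\tau+Z\le n_0$ vertices, and hence at most $2\tau$ by~\eqref{eq:cost}. The process therefore ends with a closed set $S'$ of size at most $n_0$. Let $T=S'\setminus S$.

Call a branch of $S'$ \emph{new} if it is attached to $T$. We claim that $y_j\le\rho_1$ on the first $R+1$ levels of a new branch. Suppose that $y_j>\rho_1$. Since $W\subseteq S'$, we have $\dist(j,S)\le R$. The path from $j$ through its new branch to $T$ avoids $S$ and stays within distance $2R+1\le H$ of $S$. So it lies in one branch of $S$. This block meets $T$ and is therefore contained in $S'$, contradicting $j\notin S'$.

Now fix an arc system for $y$ on $T$, by Lemma~\ref{le:arcs}. Given $\omega\in[0,1)$, extend it down the first $R+1$ levels of every new branch. On each edge, use the largest permitted offset that keeps the total offset from $T$ at most $\omega$. By the claim, each path from $T$ down to level $R+1$ has slack at least $R(1-2\rho_1)\ge1$. So the total offset at level $R+1$ is exactly $\omega$.

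For $z\in\mathbb R/\mathbb Z$, let $y^z_j$ be the probability, over a uniform $\omega$, that the arc of $j$ contains $z$. Put $y^z_j=y_j$ for vertices without an arc. Then $y$ is the average of the points $y^z$, and each $y^z$ is integral on $S'$. The arcs on level $R+1$ are uniformly rotated, so $y^z=y$ on $F(S')$.

Each $y^z$ lies in $\FRAC(G)$. If both ends of an edge have arcs, this follows from disjointness. If one end is in $S$, it follows because $y_j=0$ implies $y^z_j=0$. On all other edges, both values are unchanged.

Finally, $F(S')\subseteq F(S)\setminus W$. Hence $(S',y^z)$ is a position, and~\eqref{eq:pay} gives $\Phi(S',y^z)\le\cost(S)+L\Psi_S(y)\le\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:linear}]
Let $\cN=\Np$ if the profile is $d$-positive, and $\cN=\Ns$ otherwise. Let $P_\tau$ be the convex hull of the points of positions with potential at most $\tau$. It is compact, and $P_\tau\subseteq\LOC_{n_0}(G)$ by Lemma~\ref{le:arcs}. Lemmas~\ref{le:ball} and~\ref{le:round} give
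\[
P_\tau\subseteq\cN(P_{\tau+L\kappa})\qquad\text{if }2(\tau+L\kappa)+Z\le n_0 .
\]
The position $(\emptyset,\rho_0e)$ has potential $0$. So $\rho_0e\in\cN^t(\LOC_{n_0}(G))$ whenever $t=0$ or $2tL\kappa+Z\le n_0$. We can take $\delta=1/(2L\kappa+Z)$.
\end{proof}

\section{Random regular graphs}

By (R2), deleting $o(n)$ vertices from a random $d$-regular graph leaves girth at least $g$. By (R3), Theorem~\ref{th:linear} applies to the remaining graph with $n_0=\beta n$. Setting the deleted coordinates to zero gives the following.

\begin{corollary}\label{co:random}
Fix $d\ge3$, $\varepsilon>0$ and a finite profile of density $\rho$. There is $\delta>0$ such that a random $d$-regular graph satisfies w.h.p.\ $\opt(\Ns^t(K))\ge(\rho-\varepsilon)n$ for all $\delta n$-local formulations $K$ and all $t\le\delta n$. If the profile is $d$-positive, the same holds for $\Np$.
\end{corollary}

\subsection{Relaxation $\Np^t(K)$}

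Define polynomials by $\phi_0=1$, $\phi_1=z/d$ and $z\phi_r=\phi_{r-1}+(d-1)\phi_{r+1}$. Banks, Kleinberg and Moore~\cite{BKM} used these polynomials to study the theta function. We recall their standard properties; see also~\cite{ABLS}.

Let $b_0=1$ and $b_r=d(d-1)^{r-1}$ for $r\ge1$. If $A$ is the adjacency matrix of a $d$-regular graph, the entries of $b_r\phi_r(A)$ count non-backtracking walks of length $r$. The $\phi_r$ are orthogonal for the Kesten--McKay probability measure $\mu$, whose support is $[-\lambda,\lambda]$, and $\int\phi_r^2\,d\mu=1/b_r$. In terms of Chebyshev polynomials, $\phi_r(\lambda z)=q^{-r}\big(\frac2dT_r(z)+\frac{d-2}dU_r(z)\big)$. Hence
\begin{equation}\label{eq:decay}
|\phi_r(z)|\le\Xi_r:=\Big(1+r\,\frac{d-2}d\Big)q^{-r}\quad\text{for }|z|\le\lambda,\qquad \phi_r(-\lambda)=(-1)^r\,\Xi_r .
\end{equation}

Call a profile \emph{spectral} if $c_r=\rho(1-\rho)\int\phi_r\,d\nu$ for a probability measure $\nu$ on $[-\lambda,\lambda]$. For $\rho>0$, the condition $c_1=-\rho^2$ reads $\rho/(1-\rho)=-\frac1d\int z\,d\nu$. So $\rho\le h_d$, with equality only if $\nu$ is the point mass at $-\lambda$. Let
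\[
\rho^*_d=\text{the largest density of a spectral profile}.
\]
The maximum exists by weak compactness.

\begin{lemma}\label{le:finite}
If there is a spectral profile of density $\rho>0$, then for each $0<s<1$ there is a finite $d$-positive profile of density $s\rho$.
\end{lemma}

\begin{proof}
Let $\rho'=s\rho$ and $\sigma'=1-2\rho'\ge s\sigma$. Put $c'_0=s^2c_0+s(1-s)\rho$, and $c'_r=s^2c_r$ for $r\ge1$. This is a profile of density $\rho'$: condition~\eqref{eq:p2} at $r=0$ is an identity, and the other conditions are inherited from $c$.

Choose $r_0\ge2$ with $4\Xi_r\le\min\{\rho'^2,\sigma'^2\}$ for all $r\ge r_0-1$. Since $\mu$ has full support, there are polynomials $f$ such that the measures $f^2d\mu$ have mass one and converge weakly to $\nu$. Define
\[
c''_r=c'_r\quad(r\le r_0),\qquad c''_r=s^2\rho(1-\rho)\int f^2\phi_r\,d\mu\quad(r>r_0).
\]
This sequence has finite support, by orthogonality. The conditions~\eqref{eq:profile} with all indices at most $r_0$ are unchanged. The others hold by~\eqref{eq:decay} and the choice of $r_0$.

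Let $G$ have maximum degree at most $d$, and girth large in terms of $r_0$ and $\deg f$. Attach infinite trees to make it $d$-regular, and let $A$ be the adjacency operator. Expanding $f^2$ in the basis $(\phi_r)$ gives
\[
(c''_{\dist(i,j)})_{ij}=s^2\rho(1-\rho)f(A)^2+s(1-s)\rho\,\ON{Id}+\sum_{r\le r_0}\epsilon_r\,b_r\phi_r(A),
\]
where the numbers $\epsilon_r$ do not depend on $G$ and tend to zero along the sequence of polynomials. Each $\phi_r(A)$ has norm at most one. So, for a suitable $f$, this operator and its restriction to $V$ are positive semidefinite.
\end{proof}

\begin{theorem}\label{th:random}
For $d\ge3$ and $\varepsilon>0$ there are $t_0$ and $\delta>0$ such that a random $d$-regular graph satisfies w.h.p.
\[
(\rho^*_d-\varepsilon)n\le\opt(\Np^t(K))\le(\rho^*_d+\varepsilon)n
\]
for all $\delta n$-local formulations $K$ and all $t_0\le t\le\delta n$.
\end{theorem}

\begin{proof}
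The lower bound follows from Lemma~\ref{le:finite} and Corollary~\ref{co:random}.

For the upper bound, note that $\Np(K)\subseteq\FRAC(G)$, and put $\beta_t=\opt(\Np^t(\FRAC(G)))/n$. By (R1), it suffices to find $k$ such that $\beta_k\le\rho^*_d+\varepsilon$ for every $d$-regular graph whose eigenvalues, except the largest, have absolute value at most $\lambda+1/k$.

Suppose that there is a counterexample for each $k$. Choose $1\le t\le k$ with $\beta_{t-1}-\beta_t\le1/k$, and let $(x,C)$ be an optimal pair in round $t$. Semidefiniteness and $[e^\top y,\ \beta_{t-1}n-e^\top y]\ge0$ give
\[
\beta_t^2\le e^\top Xe/n^2\le\beta_t\beta_{t-1}.
\]
Take an orthonormal eigenbasis of $A$ containing $e/\sqrt n$. For each vector $v$ in it, place mass $v^\top Xv/n\ge0$ at the eigenvalue of $v$. The total mass is $\beta_t$. Along a subsequence, $\beta_t\to\rho\in[\rho^*_d+\varepsilon,1/2]$. Along a further subsequence, these measures converge to a mass $\rho^2$ at $d$ plus $\rho(1-\rho)\nu$, where $\nu$ is a probability measure on $[-\lambda,\lambda]$. Put $c_r=\rho(1-\rho)\int\phi_r\,d\nu$.

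Let $i_0,i_1,\dots$ be a non-backtracking random walk from a uniform vertex. It is stationary, and $\mathbb EX_{i_0i_r}=\ON{tr}(X\phi_r(A))/n\to\rho^2+c_r$. Since $X$ vanishes on edges, $c_1=-\rho^2$, and so $\rho\le h_d$. The expectations of
\[
[y_{i_0},y_{i_r}],\qquad[y_{i_0},\,1-y_{i_r}-y_{i_{r+1}}],\qquad[1-y_{i_0}-y_{i_1},\,1-y_{i_{r+1}}-y_{i_{r+2}}]
\]
converge to the three expressions in~\eqref{eq:profile}. Thus $c$ is a spectral profile of density greater than $\rho^*_d$, a contradiction.
\end{proof}

\begin{theorem}\label{th:five}
We have $\rho^*_d=h_d$ for $d\ge5$, and $\rho^*_d<h_d$ for $d=3,4$. Consequently, for $d\ge5$ and $\varepsilon>0$ there is $\delta>0$ such that a random $d$-regular graph satisfies w.h.p.
\[
(h_d-\varepsilon)n\le\opt(\Np^t(K))\le\opt(N_+^t(K))\le\theta(G)\le(h_d+\varepsilon)n
\]
for all $\delta n$-local formulations $K$ and all $1\le t\le\delta n$.
\end{theorem}

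\begin{proof}
We must decide when $c_r=\rho(1-\rho)(-1)^r\Xi_r$, with $\rho=h_d$, satisfies~\eqref{eq:profile}. Here $\sigma=(q-1)^2/(q+1)^2$, and $d\ge5$ means $q\ge2$. Condition~\eqref{eq:p1} always holds, because $\Xi_r$ decreases and $c_1=-\rho^2$. Direct calculation gives
\begin{align*}
c_r+c_{r+1}&=\rho\sigma\,(1+r+r/q)\,(-q)^{-r},\\
c_r+2c_{r+1}+c_{r+2}&=\sigma^2\,\frac{2\big(q^2-2q-1+r(q^2-1)\big)}{q(q-1)^2}\,(-q)^{-r}.
\end{align*}

Condition~\eqref{eq:p2} says that $1+r+r/q\le q^r$ for even $r$. At $r=2$ this is $(q-2)(q+1)^2\ge0$, which fails for $d=3,4$. For $q\ge2$ it follows from $1+3r/2\le2^r$, valid for even $r$.

Now let $q\ge2$ and consider~\eqref{eq:p3}. At $r=0$ it is $(q-2)(q+1)^2\ge0$, and at $r=1$ it is $(q^2-q-2)^2\ge0$. For even $r\ge2$, the second expression above is positive. For the remaining cases use $(q-1)^2\ge1$. At $r=3$ it suffices that
\[
q^4-8q^2+4q+8=(q^2-4)^2+4(q-2)\ge0.
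\]
For odd $r\ge5$ it suffices that $2(r+1)\le2^{r-1}\le q^{r-1}$.

The chain of inequalities follows from Lemma~\ref{le:finite}, Corollary~\ref{co:random} and (R1).
\end{proof}

\subsection{Comparison among relaxations}

We first compare $\Ns$ with $N_+$. One round of $N_+$ gives at most $(h_d+o(1))n$, and $h_d<2/\sqrt d$. The next result shows that arbitrary products are no substitute for semidefiniteness.

\begin{theorem}\label{th:lp}
For $d\ge3$ and $\varepsilon>0$ there is $\delta>0$ such that a random $d$-regular graph satisfies w.h.p.\ $\opt(\Ns^t(K))\ge(1/2-\varepsilon)n$ for all $\delta n$-local formulations $K$ and all $t\le\delta n$.
\end{theorem}

\begin{proof}
Let $k$ be a large even integer, $\rho=k/(2k+1)$ and $c_r=(-1)^r\rho\sigma(k+1-r)_+$. Then $c_0=\rho(1-\rho)$, and $c_r\ge c_1=-\rho^2$ for all $r$. Also $|c_r+c_{r+1}|\le\rho\sigma$. The sum $c_r+2c_{r+1}+c_{r+2}$ equals $\rho\sigma$ for $r=k$ and vanishes otherwise. So $c$ is a finite profile, and Corollary~\ref{co:random} applies.
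\end{proof}

The barrier in Theorem~\ref{th:five} can be crossed by multiplying inequalities that need not be valid. For any integer $k$, every stable set satisfies
\begin{equation}\label{eq:nodal}
\Big(k-ky_i-\sum_{j\in\Gamma(i)}y_j\Big)\Big(k+1-(k+1)y_i-\sum_{j\in\Gamma(i)}y_j\Big)\ge0,\qquad i\in V.
\end{equation}
Both factors vanish if $y_i=1$, and otherwise they are consecutive integers. They are the slacks of the nodal inequalities with coefficients $k$ and $k+1$. This use of integrality is the one behind Soicher's clique adjacency bound~\cite{So}. Let $\theta_k(G)$ be the maximum of $e^\top x$ over pairs with $C\succeq0$ and $X_{ij}=0$ on edges that satisfy the $n$ linearized inequalities~\eqref{eq:nodal}.

\begin{theorem}\label{th:nodal}
Suppose that $d\ge3$ and $d-1$ is not a square. Let $k=\lfloor\lambda\rfloor$ and $\bar\lambda=k(k+1)/(2k+1-\lambda)$. Then $\bar\lambda<\lambda$, and a random $d$-regular graph satisfies w.h.p.
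\[
\opt(\LAS_{d+1}(G))\le\theta_k(G)\le\Big(\frac{\bar\lambda}{d+\bar\lambda}+o(1)\Big)n .
\]
\end{theorem}

\begin{proof}
Since $\lambda$ is not an integer, $(\lambda-k)(\lambda-k-1)<0$, which is equivalent to $\bar\lambda<\lambda$. The product~\eqref{eq:nodal} is a nonnegative function of $d+1$ variables on stable sets. It therefore belongs to $\Sigma_{d+1}$, which gives the first inequality.

Take a feasible pair with $e^\top x=\beta n$. Summing~\eqref{eq:nodal} over $i$ gives
\[
\ON{tr}(A^2X)\ge(2k+1)d\beta n-k(k+1)(1-\beta)n .
\]
Let $-\lambda'$ be the least eigenvalue of $A$. Then $(d\ON{Id}-A)(A+\lambda'\ON{Id})\succeq0$ and $\ON{tr}(AX)=0$, so $\ON{tr}(A^2X)\le d\lambda'\beta n$. By (R1), $d\beta\le(\bar\lambda+o(1))(1-\beta)$.
\end{proof}

\begin{example}
On a random $6$-regular graph, any number $1\le t=o(n)$ of rounds of $\Np$ gives $(0.4270\ldots+o(1))n$, whereas $\theta_4(G)\le0.4241n$ w.h.p. Hence Theorem~\ref{th:sim} has no converse: a fixed Lasserre level can beat linearly many rounds of $\Np$ by a constant factor.
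\end{example}

\section{Conclusions}

For approximating the stability number, multiplying arbitrary valid inequalities gives at most a polynomial saving in rounds over the Lasserre hierarchy. On random regular graphs of degree at least five, it gives no asymptotic gain over $\theta(G)$ before linearly many rounds, whichever local formulation is lifted. These statements are asymptotic and the constant $\delta$ is very small, so they are compatible with the gains measured in~\cite{BRS} on graphs of moderate size. The inequalities~\eqref{eq:nodal} escape the lower bound and may be worth testing in that setting.

Several questions remain. We do not know whether the exponent $3/2$ in Theorem~\ref{th:sim} can be lowered to $1$, or whether the factor $1+\varepsilon$ can be removed at polynomial cost. We also have no closed form for $\rho^*_3$ and $\rho^*_4$.

\end{document}
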